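\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\def\bb#1{\mathbb{#1}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\re}{Re}

\title{On Coordinate Minimization of a Maximum of\\ Infinitely Many Affine Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Max-sum diffusion and related algorithms minimize a maximum of affine
functions one coordinate at a time, each time ignoring the functions
that do not contain the coordinate. With finitely many functions,
bounded runs are known to converge to a fixed point. We study
infinitely many functions, which arise when labels are continuous. For
coefficients in $\{-1,0,1\}$, the outcome is decided by the number of
variables per function. With at most two, the steps in the $k$-th cycle
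are $O(1/\sqrt k)$ regardless of the problem size, and this order is
tight. With three, the steps need not decrease at all. In particular,
max-sum diffusion with continuous weights always converges on graphs of
maximum degree two, but it can cycle on every cubic graph. The
levelling algorithm of Diliberto and Straus, which always converges for
continuous functions of two variables, fails to converge for a
polynomial in three variables.
\end{abstract}

\section{Introduction}

Werner~\cite{Werner17} generalized {\em max-sum
diffusion\/}~\cite{Werner07} to an algorithm for minimizing any
pointwise maximum of finitely many affine functions. It is coordinate
minimization with the {\em unique rule\/}, which updates a variable so
as to minimize the maximum of the functions containing it. Following
Schlesinger and Antoniuk~\cite{Schlesinger11}, he proved that the
iterates approach a local consistency condition, the {\em sign
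relaxation\/} of optimality, provided that the origin is in the relative
interior of the convex hull of the gradients. Vor\'a\v cek and
Werner~\cite{Voracek24} later proved that bounded runs converge to a
fixed point and that the steps drop below~$\epsilon$ within
$O(1/\epsilon)$ cycles. Their proof uses an energy that weights the
sorted function values by a geometric progression. The resulting
constant is exponential in the number of functions, and the energy has
no evident counterpart for a continuum of them.

The sign relaxation is defined in~\cite{Werner17} for arbitrary sets of
gradients, although the algorithm is run there only on finite ones.
This suggests a question: {\em does the unique rule converge when there
are infinitely many affine functions and variables?\/} The question has
a finite version too: can the number of cycles needed to make all steps
small be bounded independently of the problem size?

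Infinite families occur in at least two places. One is message passing
with continuous labels, see e.g.~\cite{Peng11}. The other is the {\em
levelling algorithm\/} of Diliberto and Straus~\cite{DS51}, which
uniformly approximates a function of $q$~variables by a sum of
univariate functions and is a special case of the unique rule. For
$q=2$, its error tends to the optimum~\cite{DS51} and its iterates
converge uniformly, as proved by Aumann~\cite{Aumann59}; see
also~\cite{Light85}. For $q=3$, the error need not tend to the
optimum~\cite{Medvedev92}. We know of no earlier result on whether the
iterates converge at all in that case.

We answer both versions of the question for coefficients in
$\{-1,0,1\}$. Accumulation points still satisfy the sign relaxation
(Proposition~\ref{th:sign}), but convergence depends on the number of
variables per function. If it is at most two, every step in cycle~$k$
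is at most $2R/\sqrt{k+1}$, where $R$ bounds the range of the values
being equalized (Theorem~\ref{th:rate}). Hence max-sum diffusion with
continuous labels converges on paths and cycles
(Theorem~\ref{th:conv}). With three variables per function, no such
bound exists and the iterates can oscillate forever. The levelling
algorithm has period two for an explicit piecewise-affine function
(Theorem~\ref{th:pl}), fails to converge under every update order for a
Lipschitz function (Theorem~\ref{th:order}), and fails to converge for
a polynomial (Theorem~\ref{th:poly}). Max-sum diffusion has an orbit of
period ten on every cubic graph (Theorem~\ref{th:cubic}). The cycle
found in~\cite{Voracek24} is of a different kind: it concerns another
update rule, and the same paper excludes cycles of the unique rule in
finite problems.

Several of our tools have precedents. Tracing extremal values backwards
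in time is the classical way to analyze
levelling~\cite{DS51,Aumann59}, and averaging over two such traces
recalls the martingale arguments for tug-of-war games~\cite{Peres09}.
A rate $O(1/\sqrt k)$ is known for damped iterations of nonexpansive
maps~\cite{Cominetti14}. Our iteration is undamped, and $R$~is measured
in function values rather than in the variables, whose range can be
much larger. Our counterexamples embed into the algorithm a backward
shift multiplied by a factor greater than one, a classical source of
irregular orbits~\cite{Rolewicz69}.

\section{The Unique Rule for Infinite Families}

Let $I$ and $J$ be sets, indexing the {\em rows\/} (affine functions)
and the variables. Let $A=(a_{ij})\in\{-1,0,1\}^{I\times J}$ contain
both $1$ and $-1$ in every column. We assume that $J$ is partitioned
into {\em blocks\/} $J_1,\ldots,J_n$ such that each row has at most one
non-zero entry in each block. The maximum number of non-zero entries in
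a row is the {\em width\/} of~$A$. For bounded $b\in\bb R^I$ and
$x\in\bb R^J$, put
\[
y=Ax+b,\qquad f(x)=\sup_{i\in I}y_i,\qquad
y_j^\pm=\sup\{\,y_i\mid a_{ij}=\pm1\,\}.
\]
The unique rule updates variable~$j$ by
\begin{equation}
x_j\gets x_j-(y_j^+-y_j^-)/2 .
\label{eq:update}
\end{equation}
We call $|y_j^+-y_j^-|/2$ the {\em step\/} and $(y_j^++y_j^-)/2$ the
{\em level\/} of the update. After the update, both suprema equal the
level, so $f$ never increases. Variables in one block share no row and
are updated simultaneously. A {\em cycle\/} updates $J_1,\ldots,J_n$ in
this order, and $x^k,y^k$ denote the state after $k$~cycles. A {\em
fixed point\/} satisfies $y_j^+=y_j^-$ for all~$j$. With finite $I$ and
singleton blocks, this is the algorithm of~\cite{Werner17}.

In the next two examples, $S$ is a compact metric space and all data
are continuous. The updates then preserve continuity. An initial point
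can be absorbed into the data, so we may start from $x=0$.

\begin{example}[levelling]
\label{ex:level}
Given $g\colon S^q\to\bb R$, the blocks are functions
$x_1,\ldots,x_q\colon S\to\bb R$, and for each $s\in S^q$ there are two
rows,
\[
\pm\bigl(g(s)+x_1(s_1)+\cdots+x_q(s_q)\bigr).
\]
Thus $f$ is the uniform norm of the {\em residual\/}
$g+x_1+\cdots+x_q$. Updating block~$j$ subtracts from the residual, on
each slice $s_j=t$, the mean of its maximum and minimum on that slice.
The width is~$q$.
\end{example}

\begin{example}[max-sum diffusion]
\label{ex:diff}
Let $(V,E)$ be a finite graph with weights $\theta_u\colon S\to\bb R$
and $\theta_{uv}\colon S^2\to\bb R$, where
$\theta_{uv}(t,t')=\theta_{vu}(t',t)$. Each edge carries two blocks,
$x_{uv},x_{vu}\colon S\to\bb R$. The rows are
\[
y_u(t)=\theta_u(t)-\sum_{v\mid\{u,v\}\in E}x_{uv}(t),\qquad
y_{uv}(t,t')=\theta_{uv}(t,t')+x_{uv}(t)+x_{vu}(t').
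\]
Updating $x_{uv}$ enforces $y_u(t)=\max_{t'}y_{uv}(t,t')$ for all~$t$.
The width is the larger of two and the maximum degree. Each labeling
$V\to S$ selects $|V|+|E|$ rows, and their sum does not depend on~$x$.
\end{example}

As in~\cite{Werner17}, a set $K\subseteq I$ is {\em consistent\/} if,
for each~$j$, it contains a row with $a_{ij}=1$ iff it contains a row
with $a_{ij}=-1$. The sign relaxation holds at~$y$ if the set of maximal
rows has a non-empty consistent subset. This part of the finite theory
carries over, with nearly the same proof.

\begin{proposition}
\label{th:sign}
In Examples~\ref{ex:level} and~\ref{ex:diff}, the sign relaxation holds
at every uniform limit $y^*$ of a subsequence of $(y^k)$.
\end{proposition}

\begin{proof}
Let $M=\lim\max y^k=\max y^*$. Block updates are continuous in the
uniform norm, so the maximum remains~$M$ throughout the run started
at~$y^*$. Let $K_\tau$ be the set of rows with value~$M$ after $\tau$
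block updates of this run. It is non-empty and compact.

Suppose a row containing~$j$ has value~$M$ just after an update of~$j$.
Then the level was~$M$, so $y_j^+=y_j^-=M$ and the step was zero.
Therefore the sets $K_\tau$ are nested, and $K=\bigcap_\tau K_\tau$ is
non-empty. Moreover, if $i\in K$ and $a_{ij}\neq0$, then the nested
compact sets $\{\,i'\in K_\tau\mid a_{i'j}=-a_{ij}\,\}$ are non-empty
after every update of~$j$. Their intersection is non-empty, so $K$ is
consistent.
\end{proof}

\section{Two Variables per Function}

\begin{theorem}
\label{th:rate}
Let $A$ have width at most two. Suppose that $\sup y^0\le M$ and that
every update has level at least $M-R$. Then every step in cycle~$k$ is
at most $2R/\sqrt{k+1}$.
\end{theorem}

\begin{proof}
Adding a constant to~$b$, we may assume $M=R$. For an update with
step~$d$ and level~$\ell$, call $H=\ell+d=\max\{y_j^+,y_j^-\}$ its {\em
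height\/}. Then $0\le d\le H\le R$. We prove by induction on time that
every update in cycle~$k$ satisfies
\begin{equation}
H^2+\frac{k+1}2\,d^2\le2R^2 .
\label{eq:invariant}
\end{equation}
This is clear if $k=1$ or $d=0$. So consider an update of variable~$j$
with $k\ge2$ and $d>0$. By symmetry, assume that $y_j^+=H$ and
$y_j^-=H-2d$ just before it. Let $\ell'\ge0$ be the level of the
previous update of~$j$, and put
\[
\alpha=y_j^+-\ell',\qquad\beta=\ell'-y_j^-,\qquad\text{so that}\quad
\alpha+\beta=2d .
\]
Between the two updates of~$j$, each row containing~$j$ changes at most
once, by an update of its other variable. By induction, the height and
step of that update satisfy $\tilde H^2+\kappa\tilde d^2\le2R^2$, where
$\kappa=k/2\ge1$.

Suppose $\alpha>0$ and take any $\alpha'\in(0,\alpha)$. Some row with
$a_{ij}=1$ has risen from at most~$\ell'$ to more than $\ell'+\alpha'$.
The update that raised it had step at least~$\alpha'$ and level at
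least $\ell'+\alpha'$, hence height at least $\ell'+2\alpha'$. Letting
$\alpha'\to\alpha$ and using $\ell'=H-\alpha$, we obtain
\begin{equation}
(H+\alpha)^2+\kappa\alpha^2\le2R^2 .
\label{eq:up}
\end{equation}
Suppose $\beta>0$ and take any $\beta'\in(0,\beta)$. Some row with
$a_{ij}=-1$ has fallen from more than $y_j^-+\beta'$ to at
most~$y_j^-$. The update that lowered it had step at least~$\beta'$ and
height at least $\max\{y_j^-+\beta',0\}$. Letting $\beta'\to\beta$, we
obtain
\begin{equation}
(H-\alpha)^2+\kappa\beta^2\le2R^2 .
\label{eq:down}
\end{equation}
There are three cases.
\begin{itemize}
\item If $\beta\le0$, then $\alpha\ge2d$ and~\eqref{eq:up} gives
$H^2+4\kappa d^2\le2R^2$.
\item If $\alpha\le0$, then $\beta\ge2d$ and~\eqref{eq:down} gives the
same inequality.
\item If $\alpha,\beta>0$, the mean of~\eqref{eq:up}
and~\eqref{eq:down} gives
\[
2R^2\ge H^2+\alpha^2+\kappa\bigl(d^2+(d-\alpha)^2\bigr)
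\ge H^2+\bigl(\kappa+\tfrac12\bigr)d^2 ,
\]
because $\kappa\ge1$ and $\alpha^2+(d-\alpha)^2\ge d^2/2$.
\end{itemize}
Each case implies~\eqref{eq:invariant}.
\end{proof}

For levelling in two variables, all levels are non-negative, so we can
take $R=\|g\|_\infty$. Another instance is Osborne's $L_\infty$
balancing of a matrix $(m_{uv})$, see~\cite{Schulman17}. Its rows are
$\log|m_{uv}|+x_u-x_v$ for the non-zero off-diagonal entries. If the
pattern of these entries is symmetric, the sum of the rows $uv$
and~$vu$ is constant. Then $R$ can be taken as the logarithm of the
ratio of the largest to the smallest modulus of these entries. In both
cases, the steps are below~$\epsilon$ from cycle $4R^2/\epsilon^2$ on,
whatever the problem size.

The next example shows that the order of the bound cannot be improved.

\begin{example}
Let $y_i=b_i+x_i-x_{i+1}$ for $i\in\bb Z$, with $b_i=R$ for $i<0$ and
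$b_i=0$ otherwise. Start at $x=0$ and take the even and the odd
variables as the two blocks. Every update averages two adjacent rows,
so all levels lie in $[0,R]$. The first block update increases $x_0$ by
$R/2$ and changes nothing else. From then on, the increment of~$x_i$ is
the mean of the latest increments of $x_{i-1}$ and $x_{i+1}$. So the
step of~$x_0$ in cycle~$k$ is
\[
\frac R2\binom{2k-2}{k-1}4^{1-k}\ge\frac R{4\sqrt k}.
\]
Only variables with $|i|\le2k$ are involved, so a long finite ring
gives the same step.
\end{example}

The levelling part of the next theorem is Aumann's
result~\cite{Aumann59}, which our proof covers at no extra cost.

\begin{theorem}
\label{th:conv}
In Example~\ref{ex:diff} with maximum degree at most two, and in
Example~\ref{ex:level} with $q=2$, the sequence $(x^k)$ converges
uniformly to a fixed point.
\end{theorem}

\begin{proof}
The rows are uniformly bounded from above during the run. They are also
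uniformly bounded from below, because each row belongs to a group of
fixed size whose sum is a bounded quantity independent of~$x$: a
$\pm$~pair in levelling, or a labeling in diffusion. By
Theorem~\ref{th:rate}, $\|x^{k+1}-x^k\|_\infty\to0$.

Let $\omega$ be a common bounded modulus of continuity of the data in
each argument. In levelling, an updated block has modulus~$\omega$. In
diffusion, the update is
\[
x_{uv}(t)\gets\tfrac12\Bigl(\theta_u(t)-x_{uw}(t)
-\max_{t'}\bigl(\theta_{uv}(t,t')+x_{vu}(t')\bigr)\Bigr),
\]
where $w$ is the other neighbor of~$u$ and the term $x_{uw}$ is absent
if there is none. By induction, all blocks have modulus~$2\omega$.

Hence $x^k$ is within a bounded distance of some~$c^k$ in the
finite-dimensional space of blockwise constant vectors. As $Ac^k$ is
bounded, there are $z^k$ in this space such that $Az^k=0$ and $x^k-z^k$
is bounded. By the Arzel\`a--Ascoli theorem, a subsequence of $x^k-z^k$
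converges uniformly to some~$x^*$. A cycle is a continuous map commuting
with translations by $\ker A$, and the steps tend to zero. So $x^*$ is a
fixed point, and so is each $x^*+z^k$.

By~\eqref{eq:update}, the new value of a variable is half the
difference of two suprema of terms, each containing at most one other
variable. A cycle is therefore nonexpansive in the uniform norm, and
\[
\|x^l-x^*-z^k\|_\infty\le\|x^k-x^*-z^k\|_\infty\qquad(l\ge k).
\]
The right-hand side tends to zero along the subsequence. Thus $(x^k)$
is a Cauchy sequence, and its limit is a fixed point.
\end{proof}

\section{Three Variables per Function}

A variable is affected only by its highest rows. It can therefore be
driven by variables of higher level without affecting them. With three
variables per row, the signal can be amplified on the way. If there are
infinitely many levels, there need not be a first variable to come to
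rest. The following example isolates this mechanism.

\begin{example}
\label{ex:chain}
Take three blocks $(\xi_m)$, $(\eta_m)$, $(\eta'_m)$, indexed by
$m\ge0$, and let $f$ be the supremum over~$m$ of
\[
|\xi_m+\eta_m+\eta'_m|-2^{-m},\qquad
|\eta_m+\xi_{m+1}|-\tfrac23\,2^{-m},\qquad
|\eta'_m+\xi_{m+1}|-\tfrac23\,2^{-m}.
\]
Each absolute value stands for two rows. Suppose $|\xi_m|\le2^{-m}/8$
and $|\eta_m|,|\eta'_m|\le2^{-m}/16$ for all~$m$. Among the terms
containing a variable with index~$m$, one has an offset higher than the
others by $2^{-m}/3$. The remaining variables change this gap by at
most $2^{-m}/4$. Hence only that term matters, and the updates are
\[
\xi_m\gets-\eta_m-\eta'_m,\qquad
\eta_m\gets-\xi_{m+1},\qquad
\eta'_m\gets-\xi_{m+1}.
\]
They preserve the assumed bounds. Starting with
$\eta_m=\eta'_m=-\xi_{m+1}$, a cycle replaces $\xi_m$ by $2\xi_{m+1}$.
For $\xi_m=(-1/2)^m/8$, every variable changes sign in every cycle.

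Now keep only the terms with $m\le k$ and replace $\xi_{k+1}$ by zero.
This finite system has width three and at most six rows per variable.
It satisfies the bounds in Theorem~\ref{th:rate} with $M=0$ and $R=1$,
yet the step of~$\xi_0$ is $1/4$ in each of the first $k$~cycles. So no
bound independent of the problem size holds for width three.
\end{example}

To reproduce this behavior with continuous labels, we need data that
prescribe where the maximum on each slice is attained. Let $S$ be the
closed unit ball of $\bb R$ or~$\bb C$, and let $q\ge2$. Choose scalars
$\alpha_{jl}$ with $\alpha_{jj}=1$ and $|\alpha_{jl}|\le\rho<1$ for
$l\neq j$. Define the {\em ridges\/}
$P_j(t)=(\alpha_{j1}t,\ldots,\alpha_{jq}t)$ and the function
\begin{equation}
\Delta(r)=\|r\|_\infty+\min_j\|r-P_j(r_j)\|_1,\qquad r\in S^q .
\label{eq:Delta}
\end{equation}

\begin{proposition}
\label{th:ridge}
Let $u_1,\ldots,u_q\colon S\to\bb R$ be Lipschitz with constant
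$c=(1-\rho)/(2q-2)$. Then for all $j$ and $t\in S$,
\[
\max_{r\mid r_j=t}\Bigl(-\Delta(r)+\sum_{l\neq j}u_l(r_l)\Bigr)
=-|t|+\sum_{l\neq j}u_l(\alpha_{jl}t).
\]
\end{proposition}

\begin{proof}
As $\Delta(P_j(t))=|t|$, it suffices to show that
$\Delta(r)-|t|\ge c\|r-P_j(t)\|_1$ whenever $r_j=t$. This is clear if
the minimum in~\eqref{eq:Delta} is attained at~$j$. If it is attained
at $i\neq j$, it is at least
$|t-\alpha_{ij}r_i|\ge|t|-\rho\|r\|_\infty$. Then
$\Delta(r)-|t|\ge(1-\rho)\|r\|_\infty$, while
$\|r-P_j(t)\|_1\le(2q-2)\|r\|_\infty$.
\end{proof}

\subsection{The Levelling Algorithm}

Levelling uses both the maximum and the minimum on a slice. To control
both, we let each label $s\in[-2,2]$ encode a sign and a number
$\lambda(s)\in[-1,1]$. Here $\lambda\colon[-2,2]\to[-1,1]$ is a
continuous even function that maps $[1,2]$ onto $[-1,1]$. We apply it
to vectors componentwise. Given $G\colon[-1,1]^3\to[0,\infty)$, we use
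a function $g_0$ on $[-2,2]^3$ such that
\begin{equation}
\begin{aligned}
|g_0(s)|&\le G(\lambda(s))&&\text{for all }s,\\
g_0(s)&=\pm G(\lambda(s))&&\text{if }\pm s_l\ge1\text{ for at least two indices }l .
\end{aligned}
\label{eq:g0}
\end{equation}

For the first two theorems, take $\lambda(s)=\max\{2|s|-3,-1\}$ and the
ridges
\[
P_1(t)=(t,-\tfrac23t,-\tfrac23t),\qquad
P_2(t)=(\tfrac34t,t,0),\qquad
P_3(t)=(\tfrac34t,0,t).
\]
Then $c=1/16$ in Proposition~\ref{th:ridge}. The function $G=5-\Delta$
takes values in $[0,5]$, so~\eqref{eq:g0} holds for
\[
g_0(s)=\med\bigl\{-G(\lambda(s)),\ G(\lambda(s)),\ 5\med\{s_1,s_2,s_3\}\bigr\},
\]
where $\med$ denotes the median.

Consider a residual $g_0(s)+\sum_lu_l(\lambda(s_l))$ with
$c$-Lipschitz functions~$u_l$. Fix~$s_j$, and put $t=\lambda(s_j)$ and
$U(r)=\sum_{l\neq j}u_l(r_l)$. By~\eqref{eq:g0}, the maximum and the
minimum of the residual on this slice are
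\[
u_j(t)+\max_{r\mid r_j=t}(G+U)\qquad\text{and}\qquad
u_j(t)-\max_{r\mid r_j=t}(G-U).
\]
By Proposition~\ref{th:ridge}, their mean is $u_j(t)+U(P_j(t))$. So the
update of block~$j$ is $u_j(t)\gets-U(P_j(t))$.

Now write $u_1=w_1$ and $u_j(t)=-w_j(3t/4)$ for $j=2,3$, where the
$w_j$ are $c$-Lipschitz and vanish at zero. The three updates become
\begin{equation}
w_1\gets T\,\frac{w_2+w_3}2,\qquad w_2\gets w_1,\qquad w_3\gets w_1,
\qquad\text{where}\quad(Tw)(t)=2w(-t/2).
\label{eq:T}
\end{equation}
They preserve both assumptions on the~$w_j$, so~\eqref{eq:T} describes
the whole run. At a point with $\lambda(s)=(1,0,0)$, the residual is
$g_0(s)+w_1(1)$.

\begin{theorem}
\label{th:pl}
The levelling algorithm has period two on the continuous
piecewise-affine function
\[
g(s)=g_0(s)+\bigl(4\lambda(s_1)-3\lambda(s_2)-3\lambda(s_3)\bigr)/64 .
\]
\end{theorem}

\begin{proof}
Here $w_1=w_2=w_3=w$ with $w(t)=t/16$. A cycle replaces all three
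functions by $Tw=-w$.
\end{proof}

\begin{theorem}
\label{th:order}
There is a Lipschitz function on $[-2,2]^3$ for which the residuals do
not converge, even pointwise, under any sequence of updates in which
each block occurs infinitely often.
\end{theorem}

\begin{proof}
Let $h(z)=\sin\ln\ln(z+3)$ and $w(t)=|t|\,h(-\log_2|t|)/32$, with
$w(0)=0$. As $|h'|\le\ln2$ on $[0,\infty)$, the function $w$ is
$c$-Lipschitz. Also $(T^mw)(1)=h(m)/32$. Start from $w_1=w_2=w_3=w$.
By~\eqref{eq:T}, at any time $w_j=\bb E\,T^{X_j}w$ for some random
variables $X_j$ with values in the non-negative integers. Initially
$X_j=0$. Updating block 2 or~3 copies the law of~$X_1$. Updating
block~1 gives $X_1-1$ the equal mixture of the laws of $X_2$ and~$X_3$.

Cut the sequence of updates into rounds, each being the shortest
segment that contains a~1 and, after it, both a~2 and a~3. A common
lower bound on $X_1,X_2,X_3$ is preserved by each update and grows by
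one in each round.

Suppose all three means are at most~$\mu$ when a round starts. This
holds until block~1 is first updated. From then until the last update
of the round, one of the blocks 2 and~3 is untouched and keeps a mean
of at most~$\mu$. So all means stay at most $\mu+2$, because
$1+(\mu+\mu+2)/2=\mu+2$.

After $N$ rounds we thus have $X_1\ge N$ and $\bb EX_1\le2N$. By
Jensen's inequality,
\[
|32w_1(1)-h(N)|\le\bb E\ln\ln(X_1+3)-\ln\ln(N+3)
\le\ln\ln(2N+3)-\ln\ln(N+3).
\]
The right-hand side tends to zero, while $h(N)$ accumulates at both $1$
and~$-1$.
\end{proof}

These examples use the kinks of~$\Delta$ to hold the maximizers in
place. For smooth data the maximizers move, but the resulting error can
be made smaller than the oscillation.

\begin{theorem}
\label{th:poly}
There is a real polynomial $g(s_1,s_2,s_3)$ for which the residuals of
the cyclic levelling algorithm on $[-2,2]^3$ do not converge, even
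pointwise.
\end{theorem}

\begin{proof}
See the appendix.
\end{proof}

\subsection{Max-Sum Diffusion}

\begin{theorem}
\label{th:cubic}
Let $(V,E)$ be a graph in which every vertex has degree three, let $S$
be the closed unit disc in~$\bb C$, and fix any order of the blocks.
There are Lipschitz semialgebraic weights for which the sequence
$(y^k)$ of max-sum diffusion has period ten.
\end{theorem}

\begin{proof}
Let $\zeta=e^{3\pi i/5}$, a primitive tenth root of unity, and let
$\gamma=2\zeta^2+\zeta+1$. Then
\[
|\gamma|^2=6+6\cos\tfrac{3\pi}5+4\cos\tfrac{6\pi}5=\tfrac{13-5\sqrt5}2<1 .
\]
Let $p(u,v)\in\{1,2,3\}$ be the position of $x_{uv}$ among the three
blocks at~$u$, in the order of updates. Let $\delta_{uv}=1$ if $x_{vu}$
is updated later in the cycle than~$x_{uv}$, and $\delta_{uv}=0$
otherwise. Put
\[
\alpha_{uv}=-\gamma\,\zeta^{\,p(u,v)-p(v,u)+3\delta_{uv}-2}.
\]
Define $\theta_u(t)=-|t|$, and let $-\theta_{uv}$ be the
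function~\eqref{eq:Delta} for $q=2$ and these multipliers:
\[
\theta_{uv}(t,t')=-\max\{|t|,|t'|\}
-\min\{|t'-\alpha_{uv}t|,\ |t-\alpha_{vu}t'|\}.
\]
Let $\epsilon=(1-|\gamma|)/2$. If $x_{uv}(t)=\re(c_{uv}t)$ with
$|c_{uv}|\le\epsilon$ for all blocks, Proposition~\ref{th:ridge} gives
\[
\max_{t'}y_{uv}(t,t')=-|t|+\re\bigl((c_{uv}+\alpha_{uv}c_{vu})t\bigr).
\]
So the updated block has the same form, with
\begin{equation}
2c_{uv}=-\sum_{w\neq v}c_{uw}-\alpha_{uv}c_{vu}.
\label{eq:cuv}
\end{equation}

Start from $c_{uv}=\epsilon\zeta^{p(u,v)}$. We show by induction on
time that the update in cycle~$k$ produces
$c_{uv}=\epsilon\zeta^{3k+p}$, where $p=p(u,v)$. Just before it, the
other two coefficients at~$u$ are $\epsilon\zeta^{3k+p-1}$ and
$\epsilon\zeta^{3k+p-2}$. Moreover,
$c_{vu}=\epsilon\zeta^{3k+p(v,u)-3\delta_{uv}}$. Hence the right-hand
side of~\eqref{eq:cuv} is
\[
\epsilon\zeta^{3k+p-2}(-\zeta-1+\gamma)=2\epsilon\zeta^{3k+p}.
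\]
Finally,
$y^k_u(t)=-|t|-\epsilon\re\bigl(\zeta^{3k}(\zeta+\zeta^2+\zeta^3)t\bigr)$
has least period ten, because $\zeta^3$ is a primitive tenth root of
unity and $1+\zeta+\zeta^2\neq0$.
\end{proof}

In this example all rows stay non-positive, and the labeling by zeros
has sum zero. So the algorithm cycles among global minimizers of~$f$.
Composing the weights with a continuous surjection from $[0,1]$ onto
the disc gives a periodic example with continuous weights and labels in
an interval. We leave open which graphs admit oscillation when some
vertices have degree less than three and others do not.

\appendix

\section{Proof of Theorem~\ref{th:poly}}

Throughout, $|\cdot|$ is the Euclidean norm. Let $\rho=2^{-1/14}$ and
\[
P_1(t)=(t,-\rho t,-\rho t),\qquad P_2(t)=(\rho t,t,0),\qquad
P_3(t)=(\rho t,0,t).
\]
The quadratic form $Q_j(r)=|r-P_j(r_j)|^2$ vanishes exactly on the
line~$P_j(\bb R)$.

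\subsection{A Polynomial with Prescribed Ridges}

\begin{proposition}
\label{th:sextic}
There are a homogeneous polynomial $\Gamma$ of degree six on $\bb R^3$
and a number $c>0$ such that, for all $j$, $t$ and~$r$,
\[
\Gamma(P_j(t))=t^6,\qquad \Gamma(r)\ge r_j^6+c|r|^4Q_j(r).
\]
\end{proposition}

\begin{proof}
The vectors $P_j(1)$ have determinant $1+2\rho^2$, so they form a
basis. Let $z_1,z_2,z_3$ be the coordinates of~$r$ in this basis, and
put
\[
N=\sum_jz_j^5(6r_j-5z_j),\qquad \Gamma=N+LQ_1Q_2Q_3 .
\]
Then $\Gamma(P_j(t))=N(P_j(t))=t^6$. By homogeneity, it suffices to
prove the inequality on the unit sphere.

Fix~$j$. The linear forms $r_j-z_j$ and $z_i$ for $i\neq j$ vanish on
the $j$-th ridge, so they are $O(\sqrt{Q_j})$. Since
$z_j^5(6r_j-5z_j)=r_j^6+O((r_j-z_j)^2)$, we get $|N-r_j^6|\le CQ_j$ on
the sphere for some constant~$C$. We cover the sphere by three regions.
\begin{itemize}
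\item Near the $j$-th ridge, the product of the other two forms~$Q_i$
is bounded away from zero. Hence $\Gamma-r_j^6\ge Q_j$ there for
large~$L$.
\item At $r=P_i(t)$ with $i\neq j$, we have
$N-r_j^6\ge(1-\rho^6)t^6$. Hence $\Gamma-r_j^6$ is bounded below by a
positive constant near the other two ridges, for all $L\ge0$.
\item On the rest of the sphere, $Q_1Q_2Q_3$ is bounded away from zero.
Hence $\Gamma-r_j^6\ge1$ there for large~$L$.
\end{itemize}
As $Q_j$ is bounded on the sphere, the claim follows.
\end{proof}

\subsection{A Stable Oscillation}

Let $\lambda(s)=\cos\pi s$ and $G=C_0-\Gamma$, with a constant $C_0$
such that $G\ge0$ on $[-1,1]^3$. Let
$\sigma\colon[-2,2]\to[-1,1]$ be smooth, with $\sigma(s)=\pm1$ for
$\pm s\ge1$. Writing $\sigma_l=\sigma(s_l)$, put
\[
g_0(s)=\tfrac12(\sigma_1+\sigma_2+\sigma_3-\sigma_1\sigma_2\sigma_3)\,G(\lambda(s)).
\]
The first factor is the multi-affine extension of the majority function
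on $\{-1,1\}^3$. Thus $g_0$ is smooth and satisfies~\eqref{eq:g0}. For
$0<\epsilon\le1$, let
\[
\kappa_1=1,\qquad\kappa_2=\kappa_3=\rho^7,\qquad
v_1(t)=\epsilon t^7,\qquad v_2(t)=v_3(t)=-\epsilon\rho^7t^7 .
\]

\begin{proposition}
\label{th:stable}
The following holds for sufficiently small~$\epsilon$. Let $\eta$ be
continuous with $|\eta(s)|\le\epsilon^2|\lambda(s)|^8$ on $[-2,2]^3$.
Run the levelling algorithm on $g_0+\eta$ from $x_l=v_l\circ\lambda$.
Then at all times and for all $s\in[-2,2]$,
\begin{equation}
\bigl|x_l(s)-(-1)^{k_l}v_l(\lambda(s))\bigr|\le\epsilon\kappa_l\lambda(s)^8,
\label{eq:track}
\end{equation}
where $k_l$ is the number of updates that block~$l$ has received.
\end{proposition}

\begin{proof}
Suppose~\eqref{eq:track} holds before an update of block~$j$.
Fix~$s_j$, and put $t=\lambda(s_j)$, $P=P_j(t)$ and
\[
W(r)=\sum_{l\neq j}(-1)^{k_l}v_l(r_l),\qquad
F(r)=\epsilon\sum_{l\neq j}\kappa_lr_l^8+\epsilon^2|r|^8 .
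\]
The function $\Psi=\eta+\sum_{l\neq j}x_l$ satisfies
$|\Psi(s)-W(\lambda(s))|\le F(\lambda(s))$. The new value of $x_j(s_j)$
is $-(M^+-M^-)/2$, where $M^\pm$ is the maximum of $\pm(g_0+\Psi)$ on
the slice.

Choose the other two labels in $\pm[1,2]$ so that $\lambda(s)=P$.
By~\eqref{eq:g0},
\begin{equation}
M^\pm\ge C_0-t^6\pm W(P)-F(P).
\label{eq:lower}
\end{equation}
Also by~\eqref{eq:g0}, $M^\pm$ is at most the maximum of $G\pm W+F$
over $r\in[-1,1]^3$ with $r_j=t$. Take such an~$r$ and let $D=|r-P|$.
Since $|P|\le\sqrt3|t|\le\sqrt3|r|$, the gradient of $\pm W+F$ has norm
at most $C_1\epsilon|r|^6$ on the segment from $P$ to~$r$, with an
absolute constant~$C_1$. By Proposition~\ref{th:sextic},
\[
(G\pm W+F)(r)\le C_0-t^6\pm W(P)+F(P)+|r|^4D\,\bigl(C_1\epsilon|r|^2-cD\bigr).
\]
If $|r|>4|t|$, then $D\ge|r|/2$. As $|r|\le\sqrt3$, the last term is
then non-positive for small~$\epsilon$. If $|r|\le4|t|$, maximizing
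over~$D$ bounds the last term by
$C_1^2\epsilon^2|r|^8/(4c)\le C_2\epsilon^2t^8$, with $C_2$ depending
only on~$c$. Together with~\eqref{eq:lower}, this shows that the new
value satisfies
\begin{equation}
|x_j(s_j)+W(P)|\le F(P)+C_2\epsilon^2t^8 .
\label{eq:error}
\end{equation}

It remains to evaluate both sides, using $2\rho^{14}=1$. We have
\[
v_2(-\rho t)+v_3(-\rho t)=v_1(t),\qquad
v_1(\rho t)=-v_2(t)=-v_3(t),\qquad v_l(0)=0 .
\]
In the cyclic order, $k_1=k_2=k_3$ before an update of block~1, and
$k_1=k_j+1$ before an update of block $j\in\{2,3\}$. In both cases,
$-W(P)=(-1)^{k_j+1}v_j(t)$.

The sum $\sum_{l\neq j}\kappa_lr_l^8$ at $r=P$ equals $2\rho^{15}t^8$
for $j=1$ and $\rho^8t^8$ for $j=2,3$. In both cases it is
$\rho\kappa_jt^8$. As $|P|^8\le81t^8$, the right-hand side
of~\eqref{eq:error} is at most
\[
\bigl(\rho\kappa_j\epsilon+(81+C_2)\epsilon^2\bigr)t^8 .
\]
Since $\rho<1$, this is at most $\epsilon\kappa_jt^8$ for
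small~$\epsilon$. So~\eqref{eq:track} holds after the update.
\end{proof}

\subsection{Approximation by a Polynomial}

Fix $\epsilon$ as in Proposition~\ref{th:stable}, and let
$\tilde g(s)=g_0(s)+\sum_lv_l(\lambda(s_l))$. This function is smooth.
The set $Z=\{\pm\frac12,\pm\frac32\}^3$ of zeros of $|\lambda(s)|$ is
finite. Since $\cos\pi s$ has only simple zeros,
$|\lambda(s)|\ge c'\operatorname{dist}(s,Z)$ on the cube for some
$c'>0$.

Polynomials are dense in $C^8([-2,2]^3)$. Hermite interpolation on the
finite set~$Z$ is a linear, hence bounded, map from finite-dimensional
data to polynomials. Correcting an approximation in this way, we obtain
polynomials~$g$ arbitrarily close to~$\tilde g$ in~$C^8$ whose
derivatives of order at most seven agree with those of~$\tilde g$
on~$Z$. By Taylor's theorem, for a sufficiently close~$g$ the function
$\eta=g-\tilde g$ satisfies $|\eta(s)|\le\epsilon^2|\lambda(s)|^8$.

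The run on~$g$ started from zero has the same residuals as the run in
Proposition~\ref{th:stable}. Take a point with
$\lambda(s)=(\frac12,0,0)$. By~\eqref{eq:track}, the residual there
after $k$~cycles is $g_0(s)+\eta(s)+x_1^k(s_1)$, and
\[
(-1)^kx_1^k(s_1)\ge\epsilon(2^{-7}-2^{-8})>0
\]
for every~$k$. So the residuals do not converge at~$s$, which proves
Theorem~\ref{th:poly}. \qed

\end{document}
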